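# Inversion-Free Monte Carlo Decisions and the Littlestone Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finer observation cannot raise Bayes risk, but it can raise the risk of a decision computed by Monte Carlo. We ask when some procedure avoids this inversion in every model. Procedures receive exact independent posterior draws, and the number of draws has a uniformly bounded second moment. For every bounded loss, the worst-case excess risk of an inversion-free procedure is at least the limiting average regret of the associated online game. For binary classification on a countable domain, with reports allowed outside the benchmark class, we obtain a characterization. Inversion-free procedures with arbitrarily small excess risk exist exactly when the class has finite Littlestone dimension $d$. At a fixed excess risk of at most $1/4$, their least cost lies between the orders $d^{1/3}$ and $d^7$. If $d$ is infinite, every $B$-draw procedure of that accuracy has an inversion of at least $1/(300B^2)$. The same lower bound holds for reporting a most probable interval of given length. For bounded losses with finitely many actions, a perfectly simulated pseudo-marginal chain gives an explicit inversion-free procedure.

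## 1 Introduction

An exact Bayesian decision never becomes worse on average when the data are refined (Blackwell 1953). A decision computed from Monte Carlo output has no such guarantee. Xu (2026) calls the failure an *information–computation inversion*. That paper exhibits it for pseudo-marginal MCMC under squared error, and repairs it in one finite model by coupling selected updates. We study whether inversion can be excluded in all models at once.

Interval reports give a concrete case. An analyst wants the interval of length one with the largest posterior probability. Suppose that mixing is perfect, so that independent posterior draws are available. The interval containing the most draws is then nearly optimal, uniformly over posteriors. We show that this rule can be harmed by better data, and so can every other uniformly accurate rule with a finite budget. The cause lies in the decision problem, and no improvement of the sampler removes it.

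The link between useful information and concave risk is classical (DeGroot 1962). Whitmeyer (2026) shows that, among signal-independent distortions of the posterior, only Bayes' rule is strictly Blackwell monotone. Iqbal and Rainforth (2026) show that a fixed rule can be harmed exactly when its posterior risk is not concave, and note that averaging rules can restore concavity. Our concern is whether a concave, nearly optimal risk can be produced from finitely many draws. Monotonicity in the *number* of draws is a different property, which can always be arranged in classification (Bousquet et al. 2022). The Littlestone dimension governs online learning (Littlestone 1988; Ben-David et al. 2009) and private learning (Alon et al. 2022; Ghazi et al. 2021). We know of no earlier link between this dimension and the Blackwell order of observations.

The first question is what the absence of inversion requires. Section 2 defines procedures, their cost and their inversion. Section 3 bounds the online regret of any bounded loss in terms of the accuracy, cost and inversion of any procedure. In a model with a nuisance coordinate, a conditional form of the bound also covers algorithms that evaluate the likelihood.

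The second question is when inversion can be removed. Section 4 treats bounded losses with finitely many actions by a pseudo-marginal construction. It then gives the main result, Theorem 3. For binary classification on a countable domain, with unrestricted reports, accurate inversion-free procedures of finite root-mean-square cost exist if and only if the benchmark class has finite Littlestone dimension. Accuracy alone needs only finite Vapnik–Chervonenkis (VC) dimension.

Section 5 compares procedures under a hard limit on the number of draws. It also shows that removing inversion costs accuracy even with two actions. Complete proofs are in the Supplementary Material.

## 2 Posterior decisions and finite-run risk

### 2.1 Decisions from exact posterior draws

Let the unknown take values in a standard Borel space $\Theta$. Let $A$ be a space of actions and $\ell:A\times\Theta\to[0,1]$ a measurable loss. Fix a nonempty benchmark set $A_0\subseteq A$. For a probability law $p$ on $\Theta$, write

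$$
\ell(a,p)=\int\ell(a,\theta)\,p(d\theta),\qquad V(p)=\inf_{a\in A_0}\ell(a,p),\qquad V_*(p)=\inf_{a\in A}\ell(a,p).
$$

When $A_0=A$, both infima equal the Bayes risk at the posterior $p$.

**Definition 1 (Procedure, excess and cost).** A *procedure* reads independent draws $\theta_1,\theta_2,\ldots$ from $p$ and may use an independent random seed. It stops at an almost surely finite stopping time $N$ and reports an action $\widehat a$. Its *risk* and *excess* are

$$
r(p)=\mathbb E_p\,\ell(\widehat a,p),\qquad e=\sup_p\{r(p)-V(p)\}.
$$

For $B\ge1$, it has *cost at most $B$* if $\mathbb E_pN^2\le B^2$ for every $p$. For an integer $B\ge 1$, it is a *$B$-draw procedure* if $N\le B$ always.

Only posterior draws are charged. Processing them is free.

### 2.2 Refinement and concavity of the risk

Let $F$ be an observation and let the coarse observation $C$ be a function of $F$. Denote the posteriors by $\pi_F$ and $\pi_C$. The total risk under $Y\in\{C,F\}$ is $J_Y=\mathbb E\,r(\pi_Y)$.

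**Definition 2 (Inversion).** The *inversion* of a procedure is $\iota=\sup(J_F-J_C)$, taken over all priors, observations and coarsenings. The procedure is *inversion-free* if $\iota=0$.

A two-valued $F$ with a constant $C$ gives

$$
\iota\ \ge\ \iota_2:=\sup_{p,\,q,\;0\le\alpha\le1}\bigl[(1-\alpha)r(p)+\alpha r(q)-r\{(1-\alpha)p+\alpha q\}\bigr].\tag{1}
$$

An inversion-free procedure therefore has concave risk. In the other direction, $\pi_C=\mathbb E(\pi_F\mid C)$, and Jensen's inequality applies to the concave risks constructed below.

Under squared error, the mean of $B$ draws has risk $1+1/B$ times the posterior variance, which is concave. So the inversions of Xu (2026) disappear under independent sampling. Other losses behave differently. Guess whether an event holds by a majority of three draws. At posterior probability $p$, the error probability is

$$
r(p)=p(1-p)\{1+4p(1-p)\},
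$$

the limiting three-nearest-neighbor risk (Devroye et al. 1996). An observation that splits $p=1/20$ evenly into $0$ and $1/10$ raises this error from $0.056525$ to $0.0612$.

## 3 Observation refinement and online regret

### 3.1 A regret bound for every procedure

Consider a finitely supported law for $(\theta_1,\ldots,\theta_T)$. Let $q_t$ be the conditional law of $\theta_t$ given its predecessors, and let $\widehat p_t$ be the empirical law of the first $t$ terms. Define

$$
\rho_T=\sup\ \mathbb E\Bigl\{\sum_{t=1}^TV_*(q_t)-T\,V(\widehat p_T)\Bigr\},\tag{2}
$$

where the supremum is over all such laws. For finite problems, $\rho_T$ is the minimax regret of an online player who uses $A$ and competes with $A_0$ (Abernethy et al. 2009). We take (2) as the definition of online regret in general.

**Theorem 1 (Absence of inversion bounds online regret).** *Let the loss take values in $[0,1]$.*

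*(a) For a $B$-draw procedure, put $b=B(B+1)/2$. For every $T\ge b$,*

$$
\rho_T\le eT+\iota_2T^2+b\{1+\log(T/b)\}.\tag{3}
$$

*(b) For a procedure of cost at most $B$ and every $T\ge1$,*

$$
\rho_T\le eT+\iota_2T^2+12B^{3/2}T^{1/2}.\tag{4}
$$

*In particular, an inversion-free procedure of finite cost has $e\ge\limsup_T\rho_T/T$.*

The proof follows $t\,r(\widehat p_t)$ along the online sequence. A procedure with few draws rarely samples a component of mass $1/t$ twice. It can hardly distinguish a component with law $q_t$ from an atom at a random point drawn from $q_t$. Concavity then forces each increment to pay almost $V_*(q_t)$, while accuracy bounds the total. This parallels the classical relation between uniform smoothness and martingale inequalities (Pisier 1975). Supplementary Section S1 contains the proof and its two consequences below.

### 3.2 Reporting an interval

Take $\Theta=A=A_0=\mathbb R$ and $\ell(a,\theta)=\mathbf 1\{\theta\notin[a,a+1)\}$. Intervals form a VC class, so maximizing the empirical coverage of $B$ draws has excess $O(B^{-1/2})$.

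**Corollary 1 (Unavoidable inversion for intervals).** *For this loss, every inversion-free procedure of finite cost has excess at least $1/2$. Every $B$-draw procedure with excess at most $1/4$ has $\iota\ge1/(300B^2)$.*

Both statements remain true when the suprema defining $e$ and $\iota$ are restricted to posteriors with smooth densities.

### 3.3 Access to the likelihood

A Markov chain also sees likelihood values. A nuisance coordinate can make these values useless. Write $j_Y(y)$ for the posterior expected loss of an algorithm at $Y=y$.

**Proposition 1 (Likelihood evaluations).** *Let $\Theta$ be finite. Give the parameter $(\theta,\omega)\in\Theta\times[0,1)$ the uniform prior, and let the loss depend only on $\theta$. Consider an algorithm whose only inputs are $B$ exact posterior draws and the likelihood of the observed data at $Q<\infty$ adaptively chosen points. Suppose that $j_Y(y)\le V(\pi_y)+e$ for every finite-valued $Y$ and every outcome $y$ of positive probability. Then (3) holds with $\iota_2$ replaced by*

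$$
\sup_{F,\,C,\,c}\bigl[\mathbb E\{j_F(F)\mid C=c\}-j_C(c)\bigr].
$$

The bound does not depend on $Q$. Exact values are a special case of unbiased estimates. The proposition therefore covers finite Metropolis–Hastings and pseudo-marginal runs that start from posterior draws and use the model only through likelihood estimates.

## 4 Inversion-free procedures

### 4.1 Finitely many actions

**Theorem 2 (Pseudo-marginal repair).** *Let $A=A_0$ have $K$ elements, let the loss take values in $[0,1]$, and let $\lambda\ge1$. There is a procedure of cost at most $12\lambda^2$ whose risk is exactly*

$$
r(p)=-\frac1\lambda\log\Bigl\{\frac1K\sum_{a\in A}e^{-\lambda\ell(a,p)}\Bigr\}.\tag{5}
$$

*It is inversion-free and has excess at most $(\log K)/\lambda$.*

The procedure draws $s$ uniformly from $(0,\lambda)$ and reports $a$ with probability proportional to $e^{-s\ell(a,p)}$. The path-sampling identity (Gelman and Meng 1998) turns the average loss into (5).

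The action must be sampled exactly from unknown expectations. Dughmi et al. (2017) solved this problem by a Bernoulli race. We use a pseudo-marginal chain on actions (Andrieu and Roberts 2009) with Poisson auxiliary variables (Beskos et al. 2006; Zhang and De Sa 2019). Coupling from the past makes it exact (Propp and Wilson 1996; Murdoch and Green 1998). Supplementary Section S2 gives the construction.

Applied to a finite net of actions, the theorem covers every bounded loss that is uniformly Lipschitz on a compact action space. Corollary 1 shows that some such restriction is needed.

### 4.2 Binary classification

Let $X$ be countable and $\Theta=X\times\{-1,1\}$. The unknown $(x,\sigma)$ is a future covariate and label, and $p$ is its posterior predictive law. An action is any function $g:X\to\{-1,1\}$, with loss $\mathbf 1\{g(x)\ne\sigma\}$. The benchmark $A_0$ is a nonempty class $\mathcal H$ of such functions.

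Consider a complete binary tree with points of $X$ at its internal nodes and the labels $\pm1$ on the two edges leaving each node. The class *shatters* the tree if every root-to-leaf path agrees with some member of $\mathcal H$. The *Littlestone dimension* $\operatorname{Ldim}\mathcal H$ is the supremum of the depths of shattered trees. It is at least the VC dimension. Thresholds on $\mathbb Q$ have VC dimension one and infinite Littlestone dimension.

**Theorem 3 (Characterization of inversion-free classification).** *In this setting, let $d=\operatorname{Ldim}\mathcal H$. The following are equivalent.*

1. *The dimension $d$ is finite.*
2. *For every $\varepsilon>0$, some inversion-free procedure of finite cost has excess at most $\varepsilon$.*
3. *Some inversion-free procedure of finite cost has excess below $1/2$.*

*Let $1\le d<\infty$ and $0<\varepsilon\le1/4$. An inversion-free procedure with excess at most $\varepsilon$ needs cost at least $d^{1/3}/14$. One exists with cost at most*

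$$
B_\varepsilon=c_0\,d^7\varepsilon^{-3}\log^2(2/\varepsilon),\tag{6}
$$

*where $c_0$ is an absolute constant. Its number of draws depends only on its seed and satisfies $\Pr(N>B)\le(B_\varepsilon/B)^3$. If $X$ is finite and $\mathcal H=-\mathcal H$, it can be chosen to report only members of $\mathcal H$.*

Random guessing has excess at most $1/2$. When $d$ is infinite, no inversion-free procedure of finite cost improves on guessing in the worst case.

Theorem 2 cannot give (6), because a class of small dimension may be infinite. The proof in Supplementary Section S3 has three steps.

First, we enlarge $\mathcal H$ and give each classifier a small bonus determined by a rank. At any posterior, only boundedly many classifiers are then nearly optimal. The counting argument adapts the irreducibility method of Ghazi et al. (2021).

Second, a compactly supported smoothing of the maximum gives a convex function with bounded higher derivatives. Rank bonuses and locally finite smoothing are also used to renorm Banach spaces (Deville et al. 1993, Chapter V).

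Third, we estimate the gradient of this function without bias, by a vector of $\ell^1$ norm at most $1+\varepsilon$. This vector is turned into a random classifier. The step combines randomized debiasing (Rhee and Glynn 2015) with the use of smoothness in Bernoulli factories (Nacu and Peres 2005; Holtz et al. 2011).

## 5 Finite-budget comparisons

The procedures of Section 4 read a random number of draws. The dividing line of Theorem 3 persists under a hard limit.

**Corollary 2 (Dichotomy under a hard limit).** *Consider the classification problem of Section 4.2.*

*(a) If $d\ge32B^2$, every $B$-draw procedure with excess at most $1/4$ has $\iota\ge1/(300B^2)$.*

*(b) If $1\le d<\infty$ and $0<\varepsilon\le1/4$, some $B$-draw procedure has excess at most $\varepsilon+(B_\varepsilon/B)^3$ and $\iota\le2(B_\varepsilon/B)^3$.*

*Hence excess at most $1/4$ is compatible with $\iota=o(B^{-2})$ as $B\to\infty$ if and only if $d<\infty$.*

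Repair also has a price at a fixed posterior. Return to guessing an event, with $\Theta=A=A_0=\{0,1\}$ and zero-one loss. Write $e(p)=r(p)-\min(p,1-p)$, where $p$ is the posterior probability of the event.

**Proposition 2 (Price of repair).** *Every inversion-free procedure of cost at most $B$ for this problem satisfies*

$$
e(1/4)+e(3/4)\ge\frac1{16\sqrt B}.
$$

Majority vote makes both terms exponentially small in $B$. Concavity spreads the unavoidable error near $p=1/2$ to posteriors where the decision is easy. Supplementary Section S4 proves both results of this section.

## 6 Discussion

Inversion has two separate sources. Likelihood noise and slow mixing produce the effect studied by Xu (2026), and better transitions can reduce it. The second source survives exact sampling. For binary classification it is present precisely when the Littlestone dimension is infinite.

Discretizing the action space permits repair, but the cost grows with the resolution. For $2^d$ distinct thresholds and excess $1/4$, a constant number of draws suffices if inversion is tolerated. Theorems 2 and 3 place the inversion-free cost between the orders $d^{1/3}$ and $d^2$.

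The lower bounds concern the worst case over models and do not measure inversion in a particular application. The procedure of Theorem 3 uses polynomially many draws, but we do not bound its running time.

Three questions remain open. Sublinear online regret may or may not suffice for general bounded losses. We do not know whether finite Littlestone dimension allows $\iota=0$ under a hard limit. We also do not know whether Theorem 3 holds when only the mean of $N$ is bounded.

---

# Supplementary Material

## S1 Regret bounds and unavoidable inversion

### S1.1 Replacing a small component by an atom

**Lemma S1.** *For laws $p,q$ and $0<\alpha\le1$, put*

$$
\Delta=\Bigl|\int r\{(1-\alpha)p+\alpha\delta_\theta\}\,q(d\theta)-r\{(1-\alpha)p+\alpha q\}\Bigr|.
$$

*A $B$-draw procedure has $\Delta\le\alpha^2B(B+1)/2$. A procedure of cost at most $B$ has $\Delta\le2(2B\alpha)^{3/2}$.*

*Proof.* Mark each position of the input sequence independently with probability $\alpha$. Fill the unmarked positions with independent draws from $p$, and draw $\theta^*\sim q$.

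In the first experiment, every marked position receives $\theta^*$. In the second, the first marked position receives $\theta^*$ and later marked positions receive fresh draws from $q$. Use the same seed in both. Score the reported action on draw number $M=N+1$. The expected scores are the two terms defining $\Delta$.

Let $K_j$ count the marks among the first $j$ positions, and take $M$ from the second experiment. If $K_M\le1$, the experiments have the same first $M$ draws, and hence the same action and score. Thus $\Delta\le\Pr(K_M\ge2)$. A union bound over pairs of positions proves the first claim.

For the second claim, the draws of the second experiment are independent with a common law, so $\|M\|_2\le B+1\le 2B$. The event $\{M\ge j\}$ is determined before position $j$ is marked. Therefore

$$
\Pr(K_M\ge2)\le\mathbb E\binom{K_M}2=\alpha\,\mathbb E\sum_{j\le M}K_{j-1}\le\alpha\|M\|_2\|K_M\|_2 .
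$$

Wald's second identity gives $\mathbb E(K_M-\alpha M)^2\le\alpha\mathbb EM$. Hence $\|K_M\|_2\le(2B\alpha)^{1/2}+2B\alpha$. This proves the claim when $2B\alpha\le1$. Otherwise it follows from $\Delta\le1$. ∎

### S1.2 Proof of Theorem 1

Fix a law in (2). For $t\ge2$ and $\alpha=1/t$, we have $\widehat p_t=(1-\alpha)\widehat p_{t-1}+\alpha\delta_{\theta_t}$. Let $\Delta_t$ be the relevant bound from Lemma S1. That lemma and (1) give

$$
\begin{aligned}
\mathbb E\{r(\widehat p_t)\mid\theta_1,\ldots,\theta_{t-1}\}
&\ge r\{(1-\alpha)\widehat p_{t-1}+\alpha q_t\}-\Delta_t\\
&\ge(1-\alpha)r(\widehat p_{t-1})+\alpha r(q_t)-\iota_2-\Delta_t .
\end{aligned}
$$

Multiply by $t$ and use $r\ge V_*$. This yields

$$
\mathbb EV_*(q_t)\le t\,\mathbb Er(\widehat p_t)-(t-1)\mathbb Er(\widehat p_{t-1})+t\iota_2+t\Delta_t .
$$

Sum over $t_0<t\le T$, where $1\le t_0\le T$. Bound each of the first $t_0$ terms of (2) by one, and use $0\le r\le V+e$. We obtain

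$$
\rho_T\le eT+\iota_2T^2+t_0+\sum_{t=t_0+1}^Tt\Delta_t .
$$

For (a), take $t_0=b$ and use $t\Delta_t=b/t$. For (b), take $t_0=1$. The last two terms then total at most

$$
2(2B)^{3/2}\sum_{t\le T}t^{-1/2}\le12B^{3/2}T^{1/2}.\qquad∎
$$

### S1.3 Trees and intervals

Theorem 1 has three consequences.

- **(L1)** If $\rho_T\ge T/2$ for all $T$, every inversion-free procedure of finite cost has $e\ge1/2$.
- **(L2)** Suppose $\rho_T\ge T/2$, and an inversion-free procedure has cost at most $B$ and $e\le1/4$. Then (4) gives $T\le2304B^3$, so $B\ge T^{1/3}/14$.
- **(L3)** Suppose $\rho_T\ge T/2$ at $T=32b$, and a $B$-draw procedure has $e\le1/4$. Since $b\le B^2$, inequality (3) gives

$$
\iota_2\ge\frac{7-\log32}{1024\,b}\ge\frac1{300B^2}.
$$

*Classification.* Suppose $\mathcal H$ shatters a tree of depth $T$. Descend it with independent fair labels $\sigma_t$, and let $\theta_t=(x_t,\sigma_t)$, where $x_t$ is the current node. Every classifier has loss $1/2$ under $q_t$. Some member of $\mathcal H$ has zero loss on the whole path. Thus

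$$
\rho_T\ge T/2\quad\text{for all }T\le\operatorname{Ldim}\mathcal H.\tag{S1}
$$

*Proof of Corollary 1.* Start with $I_0=(0,1)$, and let $x_t$ be the midpoint of $I_{t-1}$. Take $\theta_t=x_t$ or $\theta_t=x_t+1$ with equal probabilities. Let $I_t$ be the open left half of $I_{t-1}$ in the first case and the open right half in the second.

No interval $[a,a+1)$ contains both $x_t$ and $x_t+1$, so $V_*(q_t)\ge1/2$. Every $a\in I_T$ covers $\theta_1,\ldots,\theta_T$. Hence $\rho_T\ge T/2$ for all $T$, and (L1) and (L3) apply. ∎

For smooth posteriors, fix $T$ and restrict $\Theta$ to the finitely many points just used. Add independent noise $Z$ to every draw, where $Z$ has a smooth density and $|Z|<2^{-T-1}$. This defines a procedure for the loss $\mathbb E\ell(a,\theta+Z)$. Its risk at $p$ is the original risk at the convolution of $p$ with the law of $Z$. We still have $V_*(q_t)\ge1/2$, and the midpoint of $I_T$ still has zero loss. The same bounds follow.

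### S1.4 Proof of Proposition 1

We may assume that the algorithm reads its $B$ draws first. Define a $B$-draw procedure on $\Theta$ as follows. Attach independent uniform variables $\omega_i$ to the draws $\theta_i$ and run the algorithm. Answer a likelihood query with one if it equals some $(\theta_i,\omega_i)$, and with zero otherwise. Call this the *simulated run*. Its risk $r$ is a polynomial in $p$.

Divide each row $\{\theta\}\times[0,1)$ into $M$ equal tiles. Let $p$ be rational and let each $np(\theta)$ be an integer. Form a cell $E$ by choosing $np(\theta)$ tiles of row $\theta$ uniformly at random. An outcome reporting that the parameter lies in $E$ has likelihood $\mathbf 1_E$. Its posterior is uniform on $E$, with $\theta$-marginal $p$.

We claim that the algorithm's risk, averaged over $E$, tends to $r(p)$ when $n\to\infty$ and $M/n\to\infty$.

Two draws share a tile with probability at most $B^2/n$ in the real run and at most $B^2/M$ in the simulated run. Given the $\theta_i$ and no shared tile, symmetry gives the same law for the $\omega_i$ in both runs. So the total variation distance between the laws of the draws tends to zero.

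Given equal draws and seeds, the runs can differ only if a simulated query lies in $E$ without being a drawn point. There are two cases.

- The query lies in a tile containing no draw. Given the draws, such a tile belongs to $E$ with probability at most $n/(M-B)$. This case has probability at most $Qn/(M-B)$.
- The query lies in the tile of a draw from which it differs. The simulated run does not depend on $M$, so this probability tends to zero by dominated convergence.

This proves the claim. It gives $r\le V+e$ at rational $p$, and by continuity at every $p$. Thus (3) holds for the simulated procedure.

Finally, fix rational $p,q$ and a rational $\alpha\in(0,1)$. Choose disjoint random cells $E_0$ and $E_1$ with $(1-\alpha)np(\theta)$ and $\alpha nq(\theta)$ tiles in row $\theta$. Their union is a random cell for $(1-\alpha)p+\alpha q$. Let $F$ distinguish $E_0$, $E_1$ and the rest of the space. Let $C$ merge $E_0$ and $E_1$ into one outcome $c$.

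By the claim, the average of $\mathbb E\{j_F(F)\mid C=c\}-j_C(c)$ over the cells tends to the bracket in (1). Since $r$ is continuous, the supremum in the proposition is at least $\iota_2$. ∎

## S2 The pseudo-marginal procedure

This section proves Theorem 2. Put $u=1-\ell$ and $x_a=\int u(a,\theta)\,p(d\theta)$. Let $\nu_s(a)\propto e^{sx_a}$.

**Risk.** If $s$ is uniform on $(0,\lambda)$ and $\widehat a\sim\nu_s$, then

$$
\mathbb Ex_{\widehat a}=\frac1\lambda\int_0^\lambda\frac{d}{ds}\log\sum_ae^{sx_a}\,ds=\frac1\lambda\log\Bigl(\frac1K\sum_ae^{\lambda x_a}\Bigr).
$$

This gives (5), and keeping only the largest summand gives the excess bound. The risk is a continuous concave function of the vector $(\ell(a,p))_a$. Conditional Jensen's inequality gives $J_F\le J_C$.

**Extended target.** Fix $s\le\lambda$ and put $n=\lambda^2$. For a finite point configuration $\xi$ in $\Theta$, define

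$$
w_a(\xi)=\prod_{\theta\in\xi}\{1+su(a,\theta)/n\},\qquad P(a\mid\xi)=\frac{w_a(\xi)}{\sum_{a'}w_{a'}(\xi)}.
$$

Let $\mathsf P$ be the law of a Poisson process with intensity $np$. Then $\int w_a\,d\mathsf P=e^{sx_a}$. The joint law proportional to $w_a(\xi)\mathsf P(d\xi)$ therefore has action marginal $\nu_s$. Given $a$, the configuration is Poisson with intensity $\{n+su(a,\cdot)\}p$. Given $\xi$, the action has law $P(\cdot\mid\xi)$. Drawing from these two conditionals in turn preserves $\nu_s$.

**Regeneration.** We realize this transition as a random map on $A$. Draw a Poisson process $\xi_0$ with intensity $np$. Draw $M\sim\operatorname{Poisson}(s)$ further points from $p$, each with an independent uniform label. For the current action $a$, form $\xi_a$ by adding to $\xi_0$ each further point $\theta$ whose label is at most $u(a,\theta)$. Then $\xi_a$ has the required conditional law.

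With $\kappa=(1+s/n)^{-M}$, we have $w_{a'}(\xi_0)\le w_{a'}(\xi_a)\le\kappa^{-1}w_{a'}(\xi_0)$ for all $a,a'$. Hence

$$
P(\cdot\mid\xi_a)\ge\kappa P(\cdot\mid\xi_0)\quad\text{for every }a.
$$

With probability $\kappa$, send every $a$ to one common draw from $P(\cdot\mid\xi_0)$, and call this a regeneration. Otherwise send each $a$ to a draw from $\{P(\cdot\mid\xi_a)-\kappa P(\cdot\mid\xi_0)\}/(1-\kappa)$. Regeneration has probability

$$
\mathbb E\kappa=\exp\{-s^2/(n+s)\}\ge\exp(-1).
$$

**Exactness and cost.** Generate independent maps $\phi_1,\phi_2,\ldots$ until the first regeneration, at index $G$. Report the constant value of $\phi_1\circ\cdots\circ\phi_G$. For an independent $a\sim\nu_s$, the variable $\phi_1\circ\cdots\circ\phi_k(a)$ has law $\nu_s$ and equals the report when $k\ge G$. Letting $k\to\infty$ shows that the report has law $\nu_s$.

Map $i$ reads $N_i\sim\operatorname{Poisson}(n+s)$ draws, so $\|N_i\|_2\le\sqrt6\,\lambda^2$. Given $s$, this count is independent of $\{G\ge i\}$. Minkowski's inequality gives

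$$
\|N\|_2\le\sqrt6\,\lambda^2\sum_{i\ge0}\{1-\exp(-1)\}^{i/2}\le12\lambda^2.\qquad∎
$$

## S3 Classes of finite Littlestone dimension

This section proves Theorem 3. Statement 2 implies statement 3. By (S1) and (L1), statement 3 implies statement 1. The lower bound on cost follows from (S1) and (L2). If $d=0$, the class has one member, which can always be reported. It remains to construct the procedure for $1\le d<\infty$ and $0<\varepsilon\le1/4$.

Throughout, $c$ denotes an absolute constant whose value may change.

### S3.1 Notation and sampling bounds

For a finite signed measure $\mu$ on $\Theta$, write $\langle g,\mu\rangle=\int\sigma g(x)\,d\mu(x,\sigma)$. Then $\ell(g,p)=(1-\langle g,p\rangle)/2$. For a class $\mathcal G$ of classifiers, put $\|\mu\|=\sup_{g\in\mathcal G}|\langle g,\mu\rangle|$.

Suppose $\mathcal G$ has VC dimension at most $d$. We use three standard facts.

First, Sauer's lemma bounds the number of restrictions of $\mathcal G$ to $n$ points by $(n+1)^d$.

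Second, the empirical law $\widehat p_k$ of $k$ independent draws from any $p$ satisfies

$$
\bigl(\mathbb E\|\widehat p_k-p\|^6\bigr)^{1/6}\le c\sqrt{d/k}\tag{S2}
$$

(van der Vaart and Wellner 1996, Theorems 2.6.7 and 2.14.1). No measurability issue arises, since $\Theta$ is countable.

Third, a continuous convex function of a sample sum has no larger mean under sampling without replacement than under sampling with replacement (Hoeffding 1963, Theorem 4, whose proof is unchanged for vectors). So (S2) also holds for sampling without replacement from a finite population with empirical law $p$.

### S3.2 Ranks and nearly optimal classifiers

**Lemma S2.** *Let $0<\beta<1$. There are a class $\mathcal G\supseteq\mathcal H$ of VC dimension at most $d$, a map $\operatorname{rk}:\mathcal G\to\{0,\ldots,d\}$ and a number $L$ with $\log L\le c\{d^2+d\log(1/\beta)\}$ such that the following holds. Define the scores*

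$$
y_g(p)=\langle g,p\rangle+\beta\operatorname{rk}(g).
$$

*For every $p$, at most $L$ members of $\mathcal G$ satisfy $y_g(p)>\sup_{g'}y_{g'}(p)-\beta/2$.*

*Proof.* Choose $n=\lceil c\,d/\beta^2\rceil\ge d$, with the constant large enough that the bound in (S2) is at most $\beta/16$ at $k=n$. For $0\le i\le d$, put $k_i=2^{d-i}(n+1)$. Then

$$
n+\sum_{i=j+1}^dk_i=k_j-1\qquad(0\le j\le d).\tag{S3}
$$

For a class $\mathcal V$, a classifier $g$ and $S\subseteq X$, let $\mathcal V[g,S]$ consist of the members of $\mathcal V$ that agree with $g$ on $S$. Give the empty class dimension $-1$.

*The class and its ranks.* Say that $g$ has *level* $j\in\{0,\ldots,d\}$ if

$$
\operatorname{Ldim}\mathcal H[g,S]\ge j\quad\text{whenever }|S|\le k_j .
$$

Let $\mathcal G$ consist of the classifiers that have some level, and let $\operatorname{rk}(g)$ be the largest level of $g$. Members of $\mathcal H$ have level zero. A member of $\mathcal G$ agrees on any $n+1$ points with some member of $\mathcal H$. Since $n\ge d$, the class $\mathcal G$ cannot shatter $d+1$ points.

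Fix $p$. By (S2), some sample of size $n$ has empirical law within $\beta/16$ of $p$ in the seminorm $\|\cdot\|$. Let $S_0$ be its set of covariates. If $g,g'\in\mathcal G$ agree on $S_0$, then

$$
|\langle g,p\rangle-\langle g',p\rangle|\le\beta/8.\tag{S4}
$$

If also $\operatorname{rk}(g')>\operatorname{rk}(g)$, then $y_{g'}(p)\ge y_g(p)+7\beta/8$. It therefore suffices to count the *maximal* $g$: those for which no member of $\mathcal G$ of higher rank agrees with $g$ on $S_0$.

*A forest of subclasses.* Let $\mathcal V\subseteq\mathcal H$ have dimension $i\ge0$. At each $x$, at most one label leaves a restriction of dimension $i$, since otherwise $\mathcal V$ would shatter a tree of depth $i+1$. Let $g_{\mathcal V}(x)$ be the label whose restriction has the larger dimension, with ties resolved as $+1$. The opposite label always lowers the dimension.

The roots of the forest are the nonempty subclasses of $\mathcal H$ obtained by prescribing the labels on $S_0$. A node $\mathcal V$ of dimension $i$ is a leaf if

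$$
\operatorname{Ldim}\mathcal V[g_{\mathcal V},S]=i\quad\text{whenever }|S|\le k_i .
$$

In that case $g_{\mathcal V}$ has level $i$. It also takes the labels of the root on $S_0$, because the opposite labels leave empty classes.

If $\mathcal V$ is not a leaf, choose a set $S$ that violates the condition. Its children are the nonempty classes among

$$
\mathcal V[g_{\mathcal V},S]\qquad\text{and}\qquad\mathcal V[-g_{\mathcal V},\{x\}],\quad x\in S.
$$

Each of these candidates has dimension below $i$ and prescribes at most $k_i$ more labels. Every classifier satisfies the new prescriptions of at least one candidate.

The forest has at most $(n+1)^d$ roots, depth at most $d$, and at most $k_0+1$ children per node. So it has at most $L=(k_0+2)^{2d}$ nodes. This $L$ satisfies the stated bound.

*Counting.* Let $g$ be maximal with rank $j$. Start at $\mathcal H[g,S_0]$, which has dimension at least $j$ and is therefore a root. Suppose the current node $\mathcal V$ has dimension above $j$. It is not a leaf, since otherwise $g_{\mathcal V}$ would contradict maximality. Move to a candidate whose prescriptions $g$ satisfies.

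The dimensions decrease strictly along this path. By (S3), every class reached has the form $\mathcal H[g,S]$ with $|S|\le k_j-1$. Its dimension is at least $j$, so it is nonempty and is a node. The path thus ends at a node $\mathcal V=\mathcal H[g,S]$ of dimension exactly $j$.

For every $x$, the class $\mathcal H[g,S\cup\{x\}]$ still has dimension $j$, because $|S\cup\{x\}|\le k_j$. Hence $g(x)=g_{\mathcal V}(x)$ for all $x$. Each maximal $g$ is determined by a node, so there are at most $L$ of them. ∎

### S3.3 A smooth convex maximum

Put

$$
\gamma=\beta/8,\qquad m=\max\{8,\lceil\log L\rceil\},\qquad\lambda=m/\gamma,\qquad\psi(v)=(1+v/m)_+^m .
$$

The function $\psi$ is convex and seven times continuously differentiable. Let $O\subset\ell^\infty(\mathcal G)$ be the union over $p$ of the open balls of radius $\gamma$ centered at $y(p)$. It is convex, because $y(p)$ is affine in $p$.

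**Lemma S3.** *For $y\in O$, the equation*

$$
\sum_{g\in\mathcal G}\psi\{\lambda(y_g-t)\}=1\tag{S5}
$$

*has a unique solution $t=\Phi(y)$, and $\sup_gy_g\le\Phi(y)\le\sup_gy_g+\gamma$. The function $\Phi$ is convex and seven times continuously differentiable. Its gradient $w(y)$ is a finitely supported probability vector. For $1\le j\le6$,*

$$
\|D^jw(y)[v_1,\ldots,v_j]\|_1\le c\lambda^j\prod_{i=1}^j\|v_i\|_\infty .\tag{S6}
$$

*Proof.* Let $y$ lie in the ball around $y(p)$. If $y_g>\sup y-2\gamma$, then $y_g(p)>\sup y(p)-\beta/2$. By Lemma S2, such $g$ belong to a set of size at most $L$ that is fixed throughout the ball. In particular, the supremum of $y$ is attained. When $t\ge\max y-\gamma$, only these coordinates contribute to (S5).

The sum in (S5) exceeds one for $t<\max y$. It is at least one at $\max y$ and vanishes at $\max y+\gamma$. Between these points it is continuous and strictly decreasing. This gives existence, uniqueness and the bounds on $\Phi$. The epigraph of $\Phi$ is the set where the sum is at most one. The sum is jointly convex in $(y,t)$, so $\Phi$ is convex.

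At the solution, put $a_g=\{1+\lambda(y_g-t)/m\}_+$. Then $\sum_ga_g^m=1$, each $a_g$ lies in $[0,1]$, and at most $L$ are nonzero. Hölder's inequality gives, for $1\le j\le7$,

$$
\sum_g\bigl|\psi^{(j)}\{\lambda(y_g-t)\}\bigr|\le\sum_ga_g^{m-j}\le L^{j/m}\le\exp(7).
$$

Moreover,

$$
\sum_g\psi'\{\lambda(y_g-t)\}=\sum_ga_g^{m-1}\ge1 .
$$

Use the variables $(\lambda y,\lambda t)$. At the solution, the derivatives of the left side of (S5) of orders one to seven are multilinear forms bounded by absolute constants in the supremum norm. Its derivative in $\lambda t$ has modulus at least one. The implicit function theorem applies in the finitely many relevant coordinates.

Differentiate (S5) $j$ times. This expresses the $j$th derivative of the solution through a fixed number of products of lower derivatives and the forms just bounded, divided by the derivative in $\lambda t$. By induction these derivatives are bounded by absolute constants. Undoing the scaling gives $\|D^j\Phi\|\le c\lambda^{j-1}$ for $1\le j\le7$. Duality between $\ell^1$ and $\ell^\infty$ turns this into (S6). Finally, $w_g=a_g^{m-1}/\sum_{g'}a_{g'}^{m-1}$. ∎

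Let $p_0$ be uniform on $(x_0,1)$ and $(x_0,-1)$ for some $x_0\in X$. Then $\langle g,p_0\rangle=0$ for every $g$. For $0\le\tau\le1$, define

$$
f^\tau(p)=w\bigl[y\{\tau p+(1-\tau)p_0\}\bigr],\qquad W(p)=\Phi\{y(p)\}-\Phi\{y(p_0)\}.
$$

The chain rule gives

$$
W(p)=\int_0^1\sum_gf^\tau_g(p)\langle g,p\rangle\,d\tau .\tag{S7}
$$

Thus $|W|\le1$. The bounds on $\Phi$ also give

$$
W(p)\ge\sup_{h\in\mathcal H}\langle h,p\rangle-\beta d-\gamma .\tag{S8}
$$

By (S6), the $j$th derivative of $f^\tau$ is bounded by $c\lambda^j$ for $1\le j\le6$, when directions are measured in $\|\cdot\|$ and values in $\ell^1$.

### S3.4 An unbiased estimate of almost unit norm

**Lemma S4.** *Let $n_0=\lceil c_1\lambda^2d/\varepsilon\rceil$, where $c_1$ is a sufficiently large absolute constant. For each $\tau$, one can compute from $N$ draws a finitely supported vector $Z\in\ell^1(\mathcal G)$ such that*

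$$
\mathbb E_pZ=f^\tau(p)\ \text{ for every }p,\qquad\|Z\|_1\le1+\varepsilon\ \text{ always}.
$$

*The number $N$ is independent of the draws, $\mathbb EN^2=112n_0^2$, and $\Pr(N>B)\le(8n_0/B)^3$.*

*Proof.* Write $f=f^\tau$. For $k\le M$, let $f_{k,M}$ be the average of $f$ over the empirical laws of all $k$-subsets of the first $M$ draws. Its expectation is $\mathbb Ef(\widehat p_k)$. Define

$$
\begin{aligned}
U_n&=\tfrac13\,(8f_{4n,4n}-6f_{2n,4n}+f_{n,4n}),\\
R_n&=\tfrac13\,(8f_{8n,8n}-14f_{4n,8n}+7f_{2n,8n}-f_{n,8n}).
\end{aligned}
$$

Then $\mathbb ER_n=\mathbb EU_{2n}-\mathbb EU_n$. The first-derivative bound and (S2) give $\mathbb EU_n\to f(p)$ in $\ell^1$. We claim that, for every realization of the draws,

$$
\|U_n\|_1\le1+c\lambda^2d/n,\qquad\|R_n\|_1\le c(\lambda^2d/n)^3 .\tag{S9}
$$

Fix $M$ draws with empirical law $q$, and put them in uniformly random order. Let $\zeta_i$ be the point mass at the $i$th draw minus $q$, so that $\|\zeta_i\|\le2$. Put $\bar\zeta_k=k^{-1}\sum_{i\le k}\zeta_i$. Then $f_{k,M}=\mathbb Ef(q+\bar\zeta_k)$, where the expectation is over the ordering.

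Since $\mathbb E\bar\zeta_k=0$, a first-order Taylor expansion and (S2) give $\|f_{k,M}-f(q)\|_1\le c\lambda^2d/k$. The coefficients of $U_n$ sum to one, and $\|f(q)\|_1=1$. This proves the first bound in (S9).

For the second, take $M=8n$ and expand to order five. By (S2),

$$
\Bigl\|f_{k,M}-f(q)-\sum_{j=1}^5\frac1{j!}\,\mathbb ED^jf(q)[\bar\zeta_k,\ldots,\bar\zeta_k]\Bigr\|_1\le c\lambda^6(d/k)^3 .
$$

By exchangeability, $\mathbb ED^jf(q)[\zeta_{i_1},\ldots,\zeta_{i_j}]$ depends only on the partition $\mathcal P$ of $\{1,\ldots,j\}$ that records equal indices. Call this value $v_{\mathcal P}$. It does not depend on $k$, and $\|v_{\mathcal P}\|_1\le c\lambda^j$. Counting index tuples gives

$$
\mathbb ED^jf(q)[\bar\zeta_k,\ldots,\bar\zeta_k]=\sum_{\mathcal P}\frac{k(k-1)\cdots(k-|\mathcal P|+1)}{k^j}\,v_{\mathcal P}.
$$

The Taylor terms therefore form a polynomial in $1/k$ of degree at most four, with coefficients of norm at most $c\lambda^5$. The weights $(8,-14,7,-1)$ at $k=8n,4n,2n,n$ annihilate $1$, $1/k$ and $1/k^2$. The remaining terms contribute at most $c\lambda^5n^{-3}$. Since $\lambda\ge1$ and $d\ge1$, this proves (S9).

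Now draw an independent index $I$ with $\Pr(I=i)=\eta_i=\tfrac78\,8^{-i}$ for $i\ge0$. Read $N=8\cdot2^In_0$ draws and set

$$
Z=U_{n_0}+R_{2^In_0}/\eta_I .
$$

By (S9), $\|Z\|_1\le1+c\lambda^2d/n_0+c(\lambda^2d/n_0)^3$. This is at most $1+\varepsilon$ when $c_1$ is large. The expectation telescopes:

$$
\mathbb EZ=\mathbb EU_{n_0}+\sum_{i\ge0}\mathbb ER_{2^in_0}=f(p).
$$

The statements about $N$ follow from $\Pr(I\ge i)=8^{-i}$. ∎

### S3.5 The procedure

Take $\beta=\varepsilon/(2d)$ and fix $h_0\in\mathcal H$. The procedure has three steps.

1. Draw $\tau$ uniformly from $[0,1]$.
2. Compute the vector $Z$ of Lemma S4.
3. Report $\operatorname{sign}(Z_g)\,g$ with probability $|Z_g|/(1+\varepsilon)$, for each $g$ in the support of $Z$. With the remaining probability, report $h_0$ or $-h_0$ by a fair coin.

Lemma S4 and (S7) show that its risk is exactly

$$
r(p)=\frac12-\frac{W(p)}{2(1+\varepsilon)} .
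$$

*Excess.* By (S8) and $W\le1$, we have $r-V\le(\beta d+\gamma+\varepsilon)/2\le\varepsilon$.

*Inversion.* Convexity of $\Phi$ gives

$$
W(\pi_F)\ge W(\pi_C)+\sum_gw_g\{y(\pi_C)\}\,\langle g,\pi_F-\pi_C\rangle .
$$

The last sum has conditional mean zero given $C$. Hence $J_F\le J_C$ in every model.

*Cost.* Lemma S2 gives $m\le c\,d^2\log(2/\varepsilon)$. Therefore

$$
\lambda\le c\,d^3\varepsilon^{-1}\log(2/\varepsilon),\qquad n_0\le c\,d^7\varepsilon^{-3}\log^2(2/\varepsilon).
$$

Choose $c_0$ in (6) so that $B_\varepsilon\ge11n_0$. Lemma S4 then gives both the cost bound and the tail bound.

*Reports in $\mathcal H$.* Suppose $X$ is finite and $\mathcal H=-\mathcal H$. Fix $g\in\mathcal G$. For every $p$, some $h\in\mathcal H$ agrees with $g$ on $S_0$, and (S4) gives $\langle h-g,p\rangle\ge-\beta/8$. By the finite minimax theorem, some $\widetilde g$ in the convex hull of $\mathcal H$ satisfies $\sigma\{\widetilde g(x)-g(x)\}\ge-\beta/8$ for all $(x,\sigma)$. Thus $\|\widetilde g-g\|_\infty\le\beta/8$. For $g\in\mathcal H$, take $\widetilde g=g$.

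Replace $\langle g,p\rangle$ by $\langle\widetilde g,p\rangle$ in the scores. The gain $7\beta/8$ after (S4) becomes at least $5\beta/8$, so Lemma S2 still holds. Also $|\langle\widetilde g,\mu\rangle|\le\|\mu\|$, so the derivative bounds and Lemma S4 are unchanged. In step 3, replace $\pm g$ by a random member of $\mathcal H$ with mean $\pm\widetilde g$. The calculations of risk, excess, inversion and cost go through with $\widetilde g$ in place of $g$. This completes the proof of Theorem 3. ∎

## S4 Finite-budget results

*Proof of Corollary 2.* Part (a) follows from (S1) and (L3), since $32b\le32B^2\le d$.

For part (b), run the procedure of Theorem 3, but report $h_0$ whenever its seed calls for more than $B$ draws. This changes $r$ by at most $(B_\varepsilon/B)^3$, uniformly in $p$. The excess rises by at most that amount, and $J_F-J_C$ by at most twice that amount. For the last assertion, use (a) when $d=\infty$ and (b) with $\varepsilon=1/8$ when $1\le d<\infty$. The case $d=0$ is immediate. ∎

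*Proof of Proposition 2.* Put $\delta=1/(8\sqrt B)\le1/8$. The Kullback–Leibler divergence between single draws at $p=1/2+\delta$ and $p=1/2-\delta$ is

$$
2\delta\log\frac{1+2\delta}{1-2\delta}\le\frac{32}3\delta^2 .
$$

Since $\mathbb EN\le B$, Wald's identity bounds the divergence between the stopped runs by $1/6$. By Pinsker's inequality, their total variation distance is below $1/2$. The probabilities of reporting the less probable value at these two posteriors therefore sum to at least $1/2$. Such a report adds $2\delta$ to the risk, so

$$
e(1/2-\delta)+e(1/2+\delta)\ge\delta .
$$

The function $e(\cdot)$ is nonnegative, and it is concave on each of $[0,1/2]$ and $[1/2,1]$. The point $3/4$ is a convex combination of $1/2+\delta$ and $1$, with weight at least $1/2$ on the former. Hence $e(3/4)\ge e(1/2+\delta)/2$. In the same way, $e(1/4)\ge e(1/2-\delta)/2$. Adding these gives $e(1/4)+e(3/4)\ge\delta/2$. ∎
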